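# Sharp Capacity–Sample Tradeoffs for Online Conditional Diffusion with an Unknown Fiber Chart

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of Gaur et al. (2026) for online training of conditional diffusion models can be improved. Their analysis treats model capacity and online samples as separate resources. We show that the two are coupled when the density is anisotropically smooth in an unknown fiber chart, even a linear one. For total-variation accuracy $\epsilon$ at stopping time $t_0\in[0,1]$, put
$$
\Omega=\min\{\epsilon^{-1/\alpha_x},t_0^{-1/2}\},\quad \Xi=\epsilon^{-1/\alpha_y},\quad D=\Omega^{d_x}\Xi^{d_y},\quad Q=\max\{1,\Omega/\Xi\}^{d_y},
$$
where $d_x,d_y$ are the response and conditioning dimensions and $\alpha_x,\alpha_y$ their smoothness exponents. The smallest adequate model has $\widetilde\Theta(D)$ bits. A one-pass learner with $S$ bits has optimal sample complexity
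$$
\widetilde\Theta\!\left(\frac{D}{\epsilon^2}\Big(1+\frac QS\Big)\right).
$$
Up to logarithms, this holds for $D\le S\le\epsilon^{-2}$, and for all $S\ge D$ when $Q\le\epsilon^{-2}$. Polynomial overparameterization can therefore be necessary for online training to reach the minimax rate, whatever the architecture, loss, or optimizer.

We also determine what a localized Polyak–Łojasiewicz (PL) analysis can certify on this class. Even with unlimited capacity and exact arithmetic, it requires order $DQ/\epsilon^2$ samples. This exceeds the minimax sample size by the factor $Q$, and it is sharp over general losses up to logarithms.

## 1 Introduction

A conditional diffusion model generates a response $x$ given side information $y$ by learning the score $\nabla_x\log p_t(x\mid y)$. Statistical theory shows that exact empirical risk minimization attains minimax rates for such models, with network size dictated by approximation theory (Oko et al., 2023; Tang, Lin and Yang, 2025). An exact minimizer can revisit every observation. Online training cannot, since it retains only what is stored in the parameters and the optimizer state.

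Gaur et al. (2026) analyze online stochastic-gradient training. They assume that the conditional density is anisotropically smooth in some fiber-compatible chart, and that the loss satisfies a localized PL inequality. Their bound has one term governed by capacity and another governed by the number $N$ of online samples. If the optimization constants stay bounded as capacity grows, then $N=\widetilde O(\epsilon^{-2})$ suffices. They leave the actual growth of these constants undetermined.

We ask whether any improvement of that analysis could deliver the smallest adequate model together with the minimax sample size. In general it cannot, because the learner is not told the chart. Suppose the density oscillates rapidly in $u=x-Ay$ and slowly in $y$. Describing $A$ takes only logarithmically many bits. Finding it requires testing many directions, and an online learner must either track them simultaneously or spend fresh samples on them in turn.

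**Main result and scope.** Table 1 summarizes the results. In its example, $\widetilde O(\epsilon^{-3/2})$ bits suffice in every conditioning dimension, and so do $\widetilde O(\epsilon^{-7/2})$ samples. Yet a one-pass learner with that many bits has a sample exponent that grows with $d_y$.

**Table 1.** Optimal sample sizes, up to logarithms. The example has $d_x=\alpha_x=1$, $\alpha_y=2d_y$, $d_y\ge2$ and $t_0\le\epsilon^2$.

| Learner | Samples | Example |
|---|---|---|
| Unrestricted | $D/\epsilon^2$ | $\epsilon^{-7/2}$ |
| One pass, $\widetilde\Theta(D)$ bits, with $D$ polynomially below $\epsilon^{-2}$ | $(D+Q)/\epsilon^2$ | $\epsilon^{-(d_y+3/2)}$ |
| SGD of any size, certified by the PL bound with $L\ge\mu$ | $DQ/\epsilon^2$ | $\epsilon^{-(d_y+3)}$ |

The factor $Q$ exceeds one when $\alpha_y>\alpha_x$ and $t_0<\epsilon^{2/\alpha_y}$. At a fixed positive stopping time it eventually equals one. Our bounds then show that the optimization constants must still grow polynomially in $1/\epsilon$.

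The lower bounds apply to denoising SGD. The matching upper bounds use Fourier-series learners, and we do not claim that denoising SGD attains them.

**Contributions.**

- **A sharp capacity–sample tradeoff.** Theorem 3.2 gives matching bounds, uniformly in the stopping time and without any optimization assumption.
- **Necessary overparameterization.** Corollary 3.3 identifies the capacity needed for the minimax rate. It can be polynomially larger than the capacity needed to represent the answer.
- **The limit of PL analysis.** Theorem 3.5 bounds the optimization constants from below for every architecture. It allows the distribution-dependent regions and the trajectory containment used by Gaur et al.

## 2 Preliminaries and Problem Formulation

Let $Z=(X_0,Y)\sim P$ take values in $\mathbb R^{d_x}\times\mathbb R^{d_y}$, with $d_x,d_y\ge1$. Positive constants $c,C$ depend only on $d_x,d_y,\alpha_x,\alpha_y$ and may change between occurrences. The accuracy $\epsilon$ is smaller than such a constant. We write $\Lambda=\log(1/\epsilon)$, and $\widetilde O,\widetilde\Theta$ hide powers of $\Lambda$. Nothing hidden depends on $t_0\in[0,1]$.

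**Forward diffusion and stopped target.** Let $p_{t_0}(\cdot\mid y)$ be the conditional law of the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ at time $t_0$. The error of a conditional law $q$ is
$$
\operatorname{err}(P,q)=\mathbb E_Y\operatorname{TV}\big(p_{t_0}(\cdot\mid Y),q(\cdot\mid Y)\big).
$$
The case $t_0=0$ is the original data law.

The variable $e^{t_0}X_{t_0}$ equals $X_0$ plus independent $\mathcal N(0,\tau^2I)$ noise, where $\tau^2=e^{2t_0}-1\in[2t_0,7t_0]$. Write $g_\tau$ for the convolution of $g$ in $x$ with this Gaussian. Rescaling preserves total variation. Hence two joint densities $p,p'$ with the same $Y$-marginal have stopped laws at distance $\frac12\|(p-p')_\tau\|_1$.

**Online learners.** An $S$-bit learner, $S\ge1$, reads independent observations $Z_1,\dots,Z_N\sim P$. Its state $W_i$ takes at most $2^S$ values and is a function of $(W_{i-1},Z_i)$. Its output is a conditional law $\widehat q$ determined by $W_N$. These maps are arbitrary measurable functions. They and $W_0$ may depend on the step number and on an independent random seed, which is stored for free.

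This model includes Algorithm 1 of Gaur et al. in finite precision, with each mini-batch gradient accumulated one example at a time. With $p$ trainable parameters and $b$-bit numbers, $S=O(pb)$, also when momentum or Adam is used. Diffusion times, Gaussian perturbations and frozen random weights belong to the seed. The sampler is unrestricted.

**Notation summary.**

| Symbol | Meaning |
|---|---|
| $\Omega=\min\{\epsilon^{-1/\alpha_x},t_0^{-1/2}\}$ | relevant frequency in the response |
| $\Xi=\epsilon^{-1/\alpha_y}$ | relevant conditioning frequency, in the correct chart |
| $D=\Omega^{d_x}\Xi^{d_y}$ | number of coefficients when the chart is known |
| $Q=\max\{1,\Omega/\Xi\}^{d_y}$ | number of possible locations per coefficient when it is not |
| $S,\ N$ | bits of state, number of online samples |

## 3 Main Results

### 3.1 Distributional and Geometric Assumptions

Call a function on $\mathbb R$ *$\alpha$-smooth* if its derivative of order $\lceil\alpha\rceil-1$ is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.

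**Assumption 3.1 (Unknown linear fiber chart).** The law $P$ has density $1+g$ on $[0,1]^{d_x+d_y}$, and the following hold.

1. **Bounded density.** The function $g$ vanishes outside the cube, $|g|\le1/2$, and $\int g(x,y)\,dx=0$ for every $y$.
2. **Anisotropic smoothness.** For some $A\in[-1,1]^{d_x\times d_y}$, the function $f(u,y)=g(u+Ay,y)$ is $\alpha_x$-smooth in each coordinate of $u$ and $\alpha_y$-smooth in each coordinate of $y$.

Let $\mathcal P$ be this class, and let $P_\circ\in\mathcal P$ be the uniform law. This is a flat case of the fibered model in Assumption 3.1(1)–(3) of Gaur et al., with chart $\Phi(u,v)=(u+Av,v)$. The support is a cube, as in the Euclidean setting of Tang, Lin and Yang (2025). Our lower bounds pass to every larger class.

### 3.2 The Capacity–Sample Tradeoff

Let $N^\star(S)$ be the least $N$ for which some $S$-bit learner satisfies $\sup_{P\in\mathcal P}\mathbb E\operatorname{err}(P,\widehat q)\le\epsilon$.

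**Theorem 3.2 (Capacity–sample tradeoff).** For every $t_0\in[0,1]$:

(a) $N^\star(S)\ge cD\epsilon^{-2}$ for all $S$, and $N^\star(S)=\infty$ if $S\le cD$.

(b) If $S\le c\epsilon^{-2}\Lambda^{-6}$, then
$$
N^\star(S)\ge\frac{c\,DQ}{S\epsilon^2\Lambda^6}.
$$

(c) If $S\ge D\Lambda^C$, then
$$
N^\star(S)\le\Lambda^C\,\frac D{\epsilon^2}\Big(1+\frac QS\Big).
$$

When $Q\le\epsilon^{-2}$, the bounds match up to logarithms for every $S\ge D\Lambda^C$, because $Q/S=\widetilde O(1)$ outside the range of (b). If $A$ is given, the last stage of our algorithm uses only $\widetilde O(D)$ bits and $\widetilde O(D/\epsilon^2)$ samples. The whole tradeoff is thus caused by $d_xd_y$ unknown numbers.

### 3.3 Simplified Rates at Small Stopping Times

**Corollary 3.3 (Overparameterization is necessary).** Let $t_0\le\epsilon^{2/\alpha_x}$, and define
$$
e_D=\frac{d_x}{\alpha_x}+\frac{d_y}{\alpha_y},\qquad e_Q=\frac{d_y}{\alpha_x}-\frac{d_y}{\alpha_y}.
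$$
Suppose $e_D<\min\{e_Q,2\}$. The least adequate capacity is $\widetilde\Theta(\epsilon^{-e_D})$ and the minimax sample size is $\widetilde\Theta(\epsilon^{-2-e_D})$, but no online learner attains both. More precisely:

1. With $S=\epsilon^{-e_D}\Lambda^C$, the optimal sample size is $\widetilde\Theta(\epsilon^{-2-e_Q})$.
2. A sample size of $\widetilde O(\epsilon^{-2-e_D})$ requires $\epsilon^{-\min\{e_Q,2\}}$ bits, up to logarithms. If $e_Q\le2$, then $\widetilde O(\epsilon^{-e_Q})$ bits suffice.

This follows by substituting $D=\epsilon^{-e_D}$ and $Q=\epsilon^{-e_Q}$ in Theorem 3.2.

### 3.4 Extension to PL Guarantees with Unlimited Capacity

We now remove all limits on size and precision. Fix a parameter set $\Theta\subseteq\mathbb R^p$, a starting point $\theta_0$, generated laws $q_\theta$, and a stochastic gradient $G(\theta;Z,U)$, where $U$ is independent auxiliary randomness. SGD takes $R$ steps with fresh batches of size $B$ and step sizes
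$$
\eta_r=\frac2{\mu(r+r_0)},\qquad r_0\ge\max\{4,2L/\mu\}.
$$
Neither these objects nor the positive constants $L,\mu,\sigma^2,\kappa$ depend on $P$.

**Assumption 3.4 (PL certificate at accuracy $\epsilon$).** For every $P\in\mathcal P$ there are a loss $F_P$, with infimum $F_P^\star$ over $\Theta$, and a measurable region $\mathcal U_P\subseteq\Theta$ with the following properties.

1. **Local geometry.** For $\theta,\theta'\in\mathcal U_P$,
$$
F_P(\theta')\le F_P(\theta)+\langle\nabla F_P(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2,\qquad \|\nabla F_P(\theta)\|^2\ge2\mu\big(F_P(\theta)-F_P^\star\big).
$$
2. **Gradient noise.** On $\mathcal U_P$, we have $\mathbb E_PG=\nabla F_P$ and $\mathbb E_P\|G-\nabla F_P\|^2\le\sigma^2$.
3. **Containment.** With data from $P$, almost surely $\theta_0,\dots,\theta_R\in\mathcal U_P$.
4. **Loss controls error.** On $\mathcal U_P$, we have $\operatorname{err}(P,q_\theta)\le\epsilon+\sqrt{\kappa(F_P(\theta)-F_P^\star)}$.
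5. **The finite-time bound is small.**
$$
\kappa\left[\frac{(F_P(\theta_0)-F_P^\star)\,r_0^2}{(R+r_0)^2}+\frac{L\sigma^2}{\mu^2B(R+r_0)}\right]\le\epsilon^2.
$$

Items 1–3 are Assumption 3.2 of Gaur et al. If the right side of their Corollary 3.5 is at most $\epsilon$, then items 4 and 5 hold with $\kappa=C_{\rm stab}^2H_K$, where $H_K$ is the length of their time interval. Item 4 is their sampling bound before averaging over SGD. The assumption also allows other losses, time weights and numbers of noise draws.

**Theorem 3.5 (Limit of PL certificates).** Under Assumption 3.4,
$$
\frac{\kappa\sigma^2}{\mu}\ge c\,DQ,\qquad N=RB\ge c\,\frac L\mu\,\frac{DQ}{\epsilon^2}.
$$
Conversely, a scheme with a quadratic loss satisfies Assumption 3.4 with $L=\mu=1$ and $N=\widetilde O(DQ/\epsilon^2)$.

The usual normalization $L\ge\mu$ is automatic once some region $\mathcal U_P$ contains a nonoptimal $\theta$ and the point $\theta-\nabla F_P(\theta)/L$.

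For fixed $t_0$ and $H_K=O(\Lambda)$, the theorem gives $\sigma^2/\mu\ge c\,\epsilon^{-d_y/\alpha_y}/\Lambda$. The uniform optimization geometry in Corollary 3.6 of Gaur et al. therefore cannot hold with common constants across $\mathcal P$. Their corollary is a conditional statement about one distribution, so it is not contradicted.

For $t_0\le\epsilon^{2/\alpha_x}$ and $\alpha_y\ge\alpha_x$, we have $DQ=\epsilon^{-(d_x+d_y)/\alpha_x}$. A PL certificate then gains nothing from the extra smoothness in the conditioning variable.

## 4 Conclusion

An unknown linear fiber chart changes neither the minimax exponent nor the exponent of the model size. For one-pass training it nevertheless forces the product of capacity and sample size to be about $DQ/\epsilon^2$ or more, as long as capacity is below about $\epsilon^{-2}$. Additional capacity can remove this cost, but a PL certificate cannot reflect that gain.

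Two questions remain open. We have not determined the tradeoff when both $S$ and $Q$ polynomially exceed $\epsilon^{-2}$. We also do not know whether denoising SGD on a standard architecture attains Theorem 3.2(c).

## Appendix A. Related Work

For known Euclidean coordinates, Theorem 1 of Tang, Lin and Yang (2025) attains $\widetilde O(\epsilon^{-2-e_D})$ samples with $\widetilde O(\epsilon^{-e_D})$ nonzero weights, using exact risk minimization. Tang and Yang (2025) determine minimax rates for conditional laws on manifolds. Adaptation to unknown linear structure goes back at least to Goldenshluger and Lepski (2009). These works do not restrict memory during training. Theorem 3.2(a) is the standard packing argument. Our contribution is the tradeoff in (b)–(c), together with Theorem 3.5.

The closest memory bound is that of Dagan and Shamir (2018). For $k$ pairwise uncorrelated alternatives with likelihood ratios within $a$ of one, they prove that $NS$ is at least $k/a^2$ when $a\lesssim k^{-3}$, both up to logarithms. They also describe testing candidates in batches, and their lower bound covers multiple passes. Our alternatives are correlated, and their effective number $DQ$ can be any power of $1/a$. We therefore prove a one-pass inequality, Lemma B.2, which needs only a covariance bound and $Sa^2\lesssim1$ up to logarithms.

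Further memory bounds for parity and other high-dimensional problems appear in Garg et al. (2021, 2026) and in arXiv:2612.42591, 2612.49123 and 2612.50783. Lemma B.2 may overlap with them in special cases, and we claim no new result for those problems.

Several proof ideas are borrowed. Truncating a learner's likelihoods follows Raz (2017) and Dagan and Shamir. The covariance condition is a spectral form of statistical dimension (Feldman et al., 2017). Lemma E.1 adapts Maurey's sampling method, as used by Rudelson and Vershynin (2008) and Haviv and Regev (2016). The exponential supermartingale is from Bercu and Touati (2008). Appendix D combines the insensitivity of gradients to the target (Shalev-Shwartz et al., 2017) with biased SGD analysis (Ajalloeian and Stich, 2020) and the recursion of Gaur et al.

## Appendix B. Proofs of Intermediate Lemmas

### B.1 The Hard Family

**Lemma B.1.** There is a prior $\pi$ on laws $P_v\in\mathcal P$, with densities $1+g_v$, such that:

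1. $|g_v|\le a:=C_0\epsilon$ for a constant $C_0$.
2. With $\lambda=C\epsilon^2/(DQ)$, every $H\in L^2(P_\circ)$ satisfies
$$
\int\big(\mathbb E_\circ[g_vH]\big)^2\,\pi(dv)\le\lambda\,\mathbb E_\circ H^2.\tag{1}
$$
3. Every conditional law $q$ satisfies $\int\operatorname{err}(P_v,q)\,d\pi\ge50\epsilon$ and $\pi\{\operatorname{err}(P_v,q)<50\epsilon\}\le1/2$.
4. The family contains at least $e^{cD}$ members whose stopped laws are pairwise at distance at least $25\epsilon$.

*Proof.* **Step 1: Construction.** Fix nonzero functions $\psi\in C_c^\infty((0,1)^{d_x})$ and $\chi\in C_c^\infty((0,1)^{d_y})$, both bounded by one. Take $\psi=\partial_1^{d_y}\psi_0$ with $\psi_0\in C_c^\infty((0,1)^{d_x})$. Then $\int\psi=0$ and $|\widehat\psi(\omega)|\le C\min\{1,|\omega|_\infty^{d_y}\}$, so
$$
|\widehat\psi(\omega)|^2\le C|\omega|_\infty^{d_y}.\tag{2}
$$
Put $n_x=\lceil c_0\Omega\rceil$, $n_y=\lceil c_0\Xi\rceil$ and $h=1/(4n_x)$. Let $v=(A,z,s)$ have independent uniform components
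$$
A\in[0,1/(4d_y)]^{d_x\times d_y},\qquad z\in[0,h]^{d_x},\qquad s_{jk}\in\{-1,1\},
$$
where $j\in\{0,\dots,n_x-1\}^{d_x}$ and $k\in\{0,\dots,n_y-1\}^{d_y}$. Define
$$
g_v=a\sum_{j,k}s_{jk}b_{jk},\qquad b_{jk}(x,y)=\psi\Big(\frac{x-Ay-z}h-j\Big)\chi(n_yy-k).
$$
The $b_{jk}$ have disjoint supports inside the cube and integrate to zero in $x$. This gives item 1.

In the chart given by $A$, the Hölder constants of $g_v$ are at most
$$
Can_x^{\alpha_x}\le CC_0(\epsilon+c_0^{\alpha_x})\quad\text{and}\quad Can_y^{\alpha_y}\le CC_0(\epsilon+c_0^{\alpha_y}).
$$
For any $C_0$, taking $c_0$ and then $\epsilon$ small gives $P_v\in\mathcal P$.

**Step 2: Separation.** Fix $(A,z)$. Let two sign arrays differ in a fraction $\vartheta$ of their entries, and let $e$ be the difference of their densities. Then
$$
\|e\|_1=2a\vartheta\,4^{-d_x}\|\psi\|_1\|\chi\|_1,\qquad\|\nabla_xe\|_1\le Ch^{-1}\|e\|_1.
$$
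If $n_x\ge2$, then $n_x\le2c_0\Omega$, so $\tau/h\le Cc_0$. For small $c_0$,
$$
\|e_\tau-e\|_1\le C\tau\|\nabla_xe\|_1\le\tfrac12\|e\|_1.
$$
If $n_x=1$, each $e(\cdot,y)$ is a multiple of one translate of $\psi(4\,\cdot)$. The $L^1$ norm of its Gaussian convolution is positive and nonincreasing in $\tau$, and $\tau\le\sqrt7$.

In both cases the stopped laws are at distance at least $c_1a\vartheta$, with $c_1$ independent of $c_0$ and $C_0$. Choose $C_0=100/c_1$.

Flipping all signs preserves $\pi$ and moves the stopped law by at least $100\epsilon$. The triangle inequality gives item 3. By the Varshamov–Gilbert bound, $\{-1,1\}^n$ contains at least $e^{n/8}$ points at pairwise Hamming distance at least $n/4$. Taking $n=n_x^{d_x}n_y^{d_y}\ge cD$ gives item 4.

**Step 3: Covariance.** Extend $H$ by zero. Averaging over the signs turns the left side of (1) into $a^2\,\mathbb E_{A,z}\sum_{j,k}(\int b_{jk}H)^2$. Cauchy–Schwarz on the disjoint supports bounds this by
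$$
a^2h^{d_x}n_y^{-d_y}\|H\|_2^2.\tag{3}
$$
For a second bound, put $H_k(x,y)=H(x,y)\chi(n_yy-k)$. Then
$$
\int b_{jk}H=\int\psi\Big(\frac{u-z-hj}h\Big)\Big[\int H_k(u+Ay,y)\,dy\Big]du.
$$
The bracket has Fourier transform $\widehat H_k(\omega,-A^\top\omega)$. The cubes $hj+[0,h]^{d_x}$ have disjoint interiors, so Plancherel's identity gives
$$
\mathbb E_z\sum_j\Big(\int b_{jk}H\Big)^2\le h^{d_x}\int|\widehat\psi(h\omega)|^2\,|\widehat H_k(\omega,-A^\top\omega)|^2\,d\omega.
$$
For $\omega\ne0$, the $d_y$ coordinates of $A^\top\omega$ are independent, each with density at most $4d_y/|\omega|_\infty$. Averaging over $A$ and using (2), the right side is at most
$$
Ch^{d_x+d_y}\iint|\widehat H_k|^2=Ch^{d_x+d_y}\|H_k\|_2^2.
$$
Summing over $k$ gives the bound $Ca^2h^{d_x+d_y}\|H\|_2^2$. The smaller of this and (3) is at most $C\epsilon^2\|H\|_2^2/(DQ)$. ∎

### B.2 Online Learners and Weak Signals

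**Lemma B.2.** Let $P_v=(1+g_v)P_\circ$ be probability laws with $|g_v|\le a\le1$, and suppose (1) holds. Let $\ell=\log_2(4N)$. Every deterministic $S$-bit learner satisfies
$$
\int\operatorname{TV}\big(P_v^{W_N},P_\circ^{W_N}\big)\,\pi(dv)\le C\ell^3\sqrt{S(a^2+\lambda N)},
$$
where $P^{W_N}$ is the law of the final state under data from $P$, and $C$ is universal.

*Proof.* All expectations are taken under data from $P_\circ$, and $\mathbb E_{i-1}$ conditions on $Z_1,\dots,Z_{i-1}$. Inner products and norms are in $L^2(\pi)$. Taking adjoints in (1) gives
$$
\mathbb E\langle u,g_\cdot(Z)\rangle^2\le\lambda\|u\|^2.\tag{4}
$$
Given $W_j$, later states are independent of $Z_1,\dots,Z_j$. Thus any bounded function $U$ of these observations satisfies
$$
\mathbb E[U\mid W_j,\dots,W_N]=\mathbb E[U\mid W_j],\qquad \mathbb E[U\mid W_i]=\mathbb E\big[\mathbb E[U\mid W_j]\mid W_i\big]\quad(i\ge j).\tag{5}
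$$

**Step 1: Truncate the likelihood ratio.** For each $v$, set $\rho_0=1$ and
$$
\xi_i=\rho_{i-1}g_v(Z_i),\qquad\rho_i'=\mathbb E[\rho_{i-1}+\xi_i\mid W_i],\qquad\rho_i=\min\{\rho_i',2\}.
$$
Then $\rho_i\in[0,2]$ is a function of $(v,W_i)$. Also $|\xi_i|\le2a$ and $\mathbb E_{i-1}\xi_i=0$. The true likelihood ratio of $W_i$ obeys the same recursion without truncation, so it is at least $\rho_i$.

Put
$$
\Psi_i=\mathbb E\Big[\sum_{j\le i}\xi_j\,\Big|\,W_i\Big],\qquad\Psi^*=\max_{0\le i\le N}\Psi_i\ge0,\qquad K_i=\sum_{j\le i}(\rho_j'-\rho_j).
$$
Induction using (5) gives
$$
\rho_i=1+\Psi_i-\mathbb E[K_i\mid W_i],\qquad\rho_i'\le1+\Psi_i.
$$
In particular, truncation occurs only when $\Psi_i>1$.

Let $\iota$ be the last index with $\Psi_i>1$, or zero if there is none. For $i\ge1$, the event $\{\iota=i\}$ depends only on $W_i,\dots,W_N$, and $K_N=K_i$ on it. By (5) and $\rho_i\ge0$,
$$
\mathbb EK_N=\sum_{i\ge1}\mathbb E\big[\mathbf 1_{\iota=i}\,\mathbb E[K_i\mid W_i]\big]\le\sum_{i\ge1}\mathbb E\big[\mathbf 1_{\iota=i}(1+\Psi_i)\big]\le2\,\mathbb E\Psi^*.
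$$
Since $\mathbb E\Psi_N=0$, we have $\mathbb E(\Psi_N)_-=\mathbb E(\Psi_N)_+\le\mathbb E\Psi^*$. Therefore
$$
\operatorname{TV}\big(P_v^{W_N},P_\circ^{W_N}\big)\le\mathbb E(1-\rho_N)_+\le\mathbb E(\Psi_N)_-+\mathbb EK_N\le3\,\mathbb E\Psi^*.\tag{6}
$$

**Step 2: Control one time interval.** Let $I\subseteq\{1,\dots,N\}$ be an interval of length $n$, and let $W$ be the state at its right endpoint. Put $\Sigma_I=\sum_{i\in I}\xi_i$ and $\Gamma_I=\mathbb E[\Sigma_I\mid W]$. For $\delta=C_1a\ell^2\sqrt S$ with $C_1$ large, we claim that
$$
\mathbb E\|(\Gamma_I-\delta)_+\|^2\le C\big(S\ell\lambda n+a^2n/N\big).\tag{7}
$$

For each state $w$, let $u_w(v)$ be the value of $(\Gamma_I(v)-\delta)_+$ when $W=w$. These are at most $2^S$ deterministic functions with values in $[0,2an]$. Write $m_1(w)=\int u_w\,d\pi$ and $m_2(w)=\|u_w\|^2$. Then
$$
\mathbb E\langle u_W,\Sigma_I\rangle=\mathbb E\langle u_W,\Gamma_I\rangle=\mathbb E[m_2(W)+\delta m_1(W)].\tag{8}
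$$
If $m_1(w)\le a/N$, then $\langle u_w,\Sigma_I\rangle\le2a^2n/N$.

For each remaining state, $u_w/m_1(w)$ is a probability density bounded by $2N^2$. Set $\zeta_i=\langle u_w,\xi_i\rangle$. Applying (4) to $u_w\rho_{i-1}$ gives $\mathbb E_{i-1}\zeta_i^2\le4\lambda m_2(w)$. Now apply Lemma E.1 to $\xi_i/(2a)$. With probability at least $1-N^{-2}$, all these states satisfy
$$
V_w:=\sum_{i\in I}\big(\zeta_i^2+\mathbb E_{i-1}\zeta_i^2\big)\le\bar V_w:=C\big(\lambda n\,m_2(w)+a^2\ell^3m_1(w)^2\big).
$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Iterating conditional expectations therefore gives
$$
\mathbb E\exp\big(t\langle u_w,\Sigma_I\rangle-t^2V_w/2\big)\le1
$$
for every deterministic $t$. Take $s=\log(2^SN^2)\le2S\ell$ and $t=\sqrt{2s/\bar V_w}$, and use Markov's inequality with a union bound over $w$. Outside an event of total probability at most $2N^{-2}$, all remaining states satisfy
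$$
\langle u_w,\Sigma_I\rangle\le\sqrt{2s\bar V_w}\le\tfrac12m_2(w)+CS\ell\lambda n+\delta m_1(w).
$$
The last inequality fixes $C_1$, on which the earlier constants do not depend. On the exceptional event we use $\langle u_w,\Sigma_I\rangle\le4a^2n^2$. Substituting these bounds in (8) and rearranging proves (7).

**Step 3: Combine the intervals.** The dyadic intervals contained in $\{1,\dots,N\}$ have at most $\ell$ different lengths. Each prefix $\{1,\dots,i\}$ is a disjoint union of such intervals, with at most one of each length. By (5), $\Psi_i$ is the sum of $\mathbb E[\Gamma_I\mid W_i]$ over this decomposition. Hence
$$
\Psi^*\le\ell\delta+\sum_j\max_{|I|=2^j}M_I,\qquad M_I:=\max_{i\ge\max I}\mathbb E\big[(\Gamma_I-\delta)_+\mid W_i\big].
$$
By (5), the conditional expectations defining $M_I$ form a martingale when $i$ runs backward. Doob's inequality gives $\mathbb EM_I^2\le4\,\mathbb E(\Gamma_I-\delta)_+^2$ for each $v$. The intervals of one length have total length at most $N$, so (7) yields
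$$
\int\mathbb E\Psi^*\,d\pi\le\ell\delta+\sum_j\Big(\sum_{|I|=2^j}\int\mathbb EM_I^2\,d\pi\Big)^{1/2}\le\ell\delta+C\ell\sqrt{S\ell\lambda N+a^2}.
$$
Together with (6), this proves the lemma. ∎

### B.3 Fourier Approximation

Choose $b=C\sqrt\Lambda\ge1$ so that $\mathcal N(x,\tau^2I)$ has mass at most $\epsilon$ outside $[-b,b]^{d_x}$ for all $x\in[0,1]^{d_x}$. Define
$$
\mathcal B=[-b,b]^{d_x}\times[0,1]^{d_y},\qquad\mathbb L=\big(\tfrac1{2b}\mathbb Z\big)^{d_x}\times\mathbb Z^{d_y}.
$$
For $\nu=(\omega,l)\in\mathbb L$, put
$$
c_\nu=e^{-2\pi^2\tau^2|\omega|^2}\,\widehat g(\nu),\qquad h_\nu(Z)=e^{-2\pi^2\tau^2|\omega|^2}\big(e^{-2\pi i\nu\cdot Z}-\mathbb E_\circ e^{-2\pi i\nu\cdot Z}\big).
$$
Then $\mathbb E_Ph_\nu=c_\nu$, $|h_\nu|\le2$ and $|c_\nu|\le1/2$. Write $\mathbf c=(c_\nu)_{\nu\in\mathbb L}$.

Let $\mathcal A\subset[-1,1]^{d_x\times d_y}$ be an entrywise $1/(d_x\Lambda\Omega)$-net with $|\mathcal A|\le\epsilon^{-C}$. Define
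$$
T_A=\{(\omega,l)\in\mathbb L:\ |\omega|_\infty\le\Lambda\Omega,\ |l+A^\top\omega|_\infty\le2\Xi\},\qquad\mathcal K=\bigcup_{A\in\mathcal A}T_A.
$$
Counting lattice points gives $D_1:=\max_A|T_A|=\widetilde O(D)$. Every point of $\mathcal K$ has $|l|_\infty\le2\Xi+d_x\Lambda\Omega$, so $|\mathcal K|=\widetilde O(DQ)$.

**Lemma B.3.**

1. There is a map $\widehat{\mathbf c}\mapsto q_{\widehat{\mathbf c}}$ such that $\operatorname{err}(P,q_{\widehat{\mathbf c}})\le2\epsilon+\|\widehat{\mathbf c}-\mathbf c\|_{\ell^2}$ for all $P\in\mathcal P$.
2. There is a number $E$ with $\epsilon^2\le E=\widetilde O(\epsilon^2)$ such that every $P\in\mathcal P$ has some $A_*\in\mathcal A$ with $\sum_{\nu\notin T_{A_*}}|c_\nu|^2\le E$.

*Proof.* **Step 1: Reconstruction.** For two members of $\mathcal P$, the function $(g-g')_\tau$ has $L^1$ mass at most $\epsilon$ outside $\mathcal B$. Its periodization on $\mathcal B$ has Fourier coefficients $(\mathbf c-\mathbf c')/|\mathcal B|$. Cauchy–Schwarz and Parseval give
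$$
\|(g-g')_\tau\|_1\le2\epsilon+\|\mathbf c-\mathbf c'\|_{\ell^2}.
$$
Fix a sequence in $\mathcal P$ whose coefficient vectors are dense among those of $\mathcal P$. Select its first member whose distance to $\widehat{\mathbf c}$ is within $\epsilon$ of the infimum, and output that member's stopped law. Its coefficients are within $2\|\widehat{\mathbf c}-\mathbf c\|_{\ell^2}+\epsilon$ of $\mathbf c$, which proves item 1.

**Step 2: Concentration of the coefficients.** Let $A$ be the true chart matrix. Take either $w=(e_i,0)$ with $\alpha=\alpha_x$, or $w=(Ae_i,e_i)$ with $\alpha=\alpha_y$. Put $r=\lceil\alpha\rceil$.

The $r$th finite difference of $g$ with step $sw$ is bounded by $s^\alpha$ and is supported in $r+1$ translates of the unit cube. Its periodization is thus bounded by $(r+1)s^\alpha$ almost everywhere. By Parseval,
$$
\sum_{\nu\in\mathbb L}|\widehat g(\nu)|^2\,|e^{2\pi is\nu\cdot w}-1|^{2r}\le C|\mathcal B|^2s^{2\alpha}.
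$$
Average over $s\in[0,\epsilon^{1/\alpha}]$. When $|\nu\cdot w|>\epsilon^{-1/\alpha}$, this interval covers a full period, so the multiplier has average at least $c$. These frequencies therefore carry energy $\widetilde O(\epsilon^2)$.

The products $\nu\cdot w$ are the coordinates of $\omega$ and of $l+A^\top\omega$. This controls the frequencies with $|\omega|_\infty>\epsilon^{-1/\alpha_x}$ or $|l+A^\top\omega|_\infty>\Xi$.

If $\Omega=t_0^{-1/2}$, the Gaussian factor is at most $\epsilon$ for $|\omega|_\infty>\Lambda\Omega$, while $\sum|\widehat g(\nu)|^2\le|\mathcal B|$. Those frequencies also contribute $\widetilde O(\epsilon^2)$. Finally, rounding $A$ to $A_*\in\mathcal A$ moves each coordinate of $A^\top\omega$ by at most $1\le\Xi$ when $|\omega|_\infty\le\Lambda\Omega$. ∎

## Appendix C. Obtaining the Final Result

### C.1 Proof of the Lower Bounds in Theorem 3.2

Consider a learner with worst-case expected error at most $\epsilon$.

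**Part (a).** Draw $v$ uniformly from the packing in Lemma B.1(4). By Markov's inequality, the packing member nearest to $\widehat q$ is $v$ with probability at least $0.92$. Since $D\ge\Xi\to\infty$, Fano's inequality gives $I(v;W_N\mid\text{seed})\ge cD$.

This information is at most $S\log2$. It is also at most $N\max_v\mathrm{KL}(P_v\|P_\circ)\le Na^2$. Both claims follow.

**Part (b).** Under data from $P_v$, the event $\{\operatorname{err}(P_v,\widehat q)<50\epsilon\}$ has probability at least $0.98$. Under data from $P_\circ$, the output does not depend on $v$. By Lemma B.1(3), the same event then has $\pi$-average probability at most $1/2$. Applying Lemma B.2 for each value of the seed gives
$$
0.48\le C\log_2^3(4N)\sqrt{S\epsilon^2\Big(1+\frac N{DQ}\Big)}.
$$
If $N\ge DQ/\epsilon^2$, there is nothing to prove. Otherwise $\log_2(4N)\le C\Lambda$, so
$$
S\epsilon^2+\frac{SN\epsilon^2}{DQ}\ge c'\Lambda^{-6}.
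$$
When $S\epsilon^2\le c'\Lambda^{-6}/2$, this is the asserted bound. ∎

### C.2 Proof of the Upper Bound in Theorem 3.2

It suffices to achieve expected error $\widetilde O(\epsilon)$. Replacing $\epsilon$ by $\epsilon/\Lambda^C$ then changes $D$ and $DQ$ only by logarithmic factors.

**Step 1: The learner.** Put $\gamma_*=\sqrt{E/D_1}$. Use the levels $\gamma=2^{-1},\dots,2^{-J}$, where $2^{-J}\in(\gamma_*/2,\gamma_*]$, so that $J=O(\Lambda)$. At each level, do the following.

1. Scan $\mathcal K$ and mark each frequency independently with probability $p_\gamma=\min\{1,\Lambda^2\gamma^2/E\}$.
2. Process the marked frequencies as they arrive, in batches of $\lfloor S/\Lambda^2\rfloor$. For each batch, average the $h_\nu$ over $\lceil C\Lambda/\gamma^2\rceil$ fresh observations.
3. Keep the list $\mathcal L_\gamma$ of marked frequencies whose average has modulus at least $3\gamma/4$.

Next choose $\widehat A\in\mathcal A$ minimizing
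$$
\mathcal R(A)=\sum_\gamma\frac{\gamma^2}{p_\gamma}\,|\mathcal L_\gamma\setminus T_A|.
$$
Estimate the coefficients in $T_{\widehat A}$ from $\lceil C\Lambda/\gamma_*^2\rceil$ further observations. Set the other coefficients to zero and output $q_{\widehat{\mathbf c}}$.

Real and imaginary parts of all summands are rounded to multiples of $\gamma_*/100$. The learner stops with a default output if a list exceeds $17D_1$ entries, or if a level marks more than $2p_\gamma|\mathcal K|+C\Lambda$ frequencies.

**Step 2: A good event.** Define $\mathcal H_\gamma(A)=\{\nu\in\mathcal K\setminus T_A:|c_\nu|\ge\gamma\}$. There are at most $\epsilon^{-C}$ frequencies, levels and candidate matrices. By the Hoeffding and Chernoff inequalities, the following hold together with probability at least $1-\epsilon$.

- Every estimate at level $\gamma$ has error at most $\gamma/4$, and every final estimate has error at most $\gamma_*$.
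- For each set $\mathcal H$ among $\mathcal K$, $\mathcal H_\gamma(A)$ and $\mathcal H_{\gamma/2}(A)$, the number $m_\gamma(\mathcal H)$ of its frequencies marked at level $\gamma$ lies between $p_\gamma|\mathcal H|/2-C\Lambda$ and $2p_\gamma|\mathcal H|+C\Lambda$.

If $p_\gamma=1$, then $m_\gamma(\mathcal H)=|\mathcal H|$. Otherwise $C\Lambda\gamma^2/p_\gamma=CE/\Lambda\le E$. In both cases,
$$
\tfrac12\gamma^2|\mathcal H|-E\le\frac{\gamma^2}{p_\gamma}m_\gamma(\mathcal H)\le2\gamma^2|\mathcal H|+E.\tag{9}
$$

**Step 3: Accuracy.** On this event, $\mathcal L_\gamma$ contains every marked frequency with $|c_\nu|\ge\gamma$ and none with $|c_\nu|<\gamma/2$. Lemma B.3 gives $\gamma^2|\mathcal H_{\gamma/2}(A_*)|\le4E$. Hence $|\mathcal L_\gamma|\le D_1+4E/\gamma^2\le17D_1$, and the learner does not stop early.

The upper inequality in (9) gives $\mathcal R(\widehat A)\le\mathcal R(A_*)\le9JE$. The lower inequality then gives
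$$
\sum_\gamma\gamma^2|\mathcal H_\gamma(\widehat A)|\le20JE.
$$
Every coefficient of modulus at least $2^{-J}$ satisfies $\gamma\le|c_\nu|<2\gamma$ at some level. Such coefficients in $\mathcal K\setminus T_{\widehat A}$ thus have total energy at most $80JE$.

The other omitted coefficients contribute at most $D_1\gamma_*^2=E$ inside $T_{A_*}$ and at most $E$ outside it. Estimation on $T_{\widehat A}$ adds at most $E$. Therefore $\|\widehat{\mathbf c}-\mathbf c\|_{\ell^2}^2\le83JE$, and Lemma B.3 gives error $\widetilde O(\epsilon)$. The complement of the good event adds at most $\epsilon$ to the expected error.

**Step 4: Resources.** Each frequency, counter and running sum takes $O(\Lambda)$ bits. The total is $O(\Lambda JD_1+S/\Lambda)$, which is at most $S$ when $S\ge D\Lambda^C$.

Since $p_\gamma/\gamma^2\le\Lambda^2/E$ and $\gamma>\gamma_*/2$, each level uses
$$
\widetilde O\Big(\frac1{\gamma^2}+\frac{p_\gamma|\mathcal K|}{S\gamma^2}\Big)=\widetilde O\Big(\frac D{\epsilon^2}+\frac{DQ}{S\epsilon^2}\Big)
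$$
observations. There are $O(\Lambda)$ levels, and the last stage uses $\widetilde O(D/\epsilon^2)$ observations. ∎

## Appendix D. Extension: The Limit of PL Certificates

*Proof of Theorem 3.5.* **Step 1: Run SGD on uniform data.** Use the family of Lemma B.1, and abbreviate $F_v=F_{P_v}$ and $F_\circ=F_{P_\circ}$. Run SGD with data from $P_\circ$. Since $|g_v|\le1/2$, the laws of the finite data stream under $P_v$ and $P_\circ$ have the same null sets. For each $v$, this run therefore stays in $\mathcal U_{P_v}\cap\mathcal U_{P_\circ}$ almost surely.

For $\theta\in\mathcal U_{P_\circ}$, define
$$
\beta_v(\theta)=\mathbb E_\circ\big[g_v(Z)\big(G(\theta;Z,U)-\nabla F_\circ(\theta)\big)\big].
$$
Along the run, unbiasedness under both laws gives $\beta_v=\nabla F_v-\nabla F_\circ$. Average each coordinate of $G-\nabla F_\circ$ over $U$ and apply (1). Summing over the coordinates yields
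$$
\int\|\beta_v(\theta)\|^2\,d\pi\le\lambda\sigma^2.\tag{10}
$$

**Step 2: Descent for $F_v$.** Condition on $\theta_r$. Smoothness of $F_v$ and $L\eta_r\le1$ give
$$
\begin{aligned}
\mathbb E[F_v(\theta_{r+1})\mid\theta_r]&\le F_v-\eta_r\langle\nabla F_v,\nabla F_\circ\rangle+\frac{\eta_r}2\|\nabla F_\circ\|^2+\frac{L\eta_r^2\sigma^2}{2B}\\
&=F_v-\frac{\eta_r}2\|\nabla F_v\|^2+\frac{\eta_r}2\|\beta_v\|^2+\frac{L\eta_r^2\sigma^2}{2B},
\end{aligned}
$$
where the right sides are evaluated at $\theta_r$. With $e_r=\mathbb E[F_v(\theta_r)-F_v^\star]$, the PL inequality gives
$$
e_{r+1}\le(1-\mu\eta_r)e_r+\frac{\eta_r}2\mathbb E\|\beta_v(\theta_r)\|^2+\frac{L\eta_r^2\sigma^2}{2B}.
$$
The weights in the unrolled recursion are
$$
w_r=\prod_{j=r+1}^{R-1}(1-\mu\eta_j)=\frac{(r+r_0-1)(r+r_0)}{(R+r_0-2)(R+r_0-1)}.
$$
They satisfy
$$
w_{-1}\le\frac{r_0^2}{(R+r_0)^2},\qquad\sum_{r=0}^{R-1}\frac{w_r}{(r+r_0)^2}\le\frac2{R+r_0},\qquad\sum_{r=0}^{R-1}\mu\eta_rw_r\le1.
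$$
The last sum telescopes. Item 5 of Assumption 3.4 now gives
$$
\kappa e_R\le4\epsilon^2+\frac\kappa2\sum_{r=0}^{R-1}\eta_rw_r\,\mathbb E\|\beta_v(\theta_r)\|^2.
$$

**Step 3: Use the separation.** The run does not depend on $v$. Combining Lemma B.1(3), item 4 of Assumption 3.4, Jensen's inequality and (10), we obtain
$$
50\epsilon\le\int\mathbb E\operatorname{err}(P_v,q_{\theta_R})\,d\pi\le\epsilon+\sqrt{4\epsilon^2+\frac{\kappa\lambda\sigma^2}{2\mu}}.
$$
Thus $\kappa\sigma^2/\mu\ge\epsilon^2/\lambda\ge cDQ$.

Some $v$ has $\operatorname{err}(P_v,q_{\theta_0})\ge50\epsilon$, so item 4 gives $\kappa e_0\ge(49\epsilon)^2$ for that $v$. Item 5 then forces $r_0/(R+r_0)\le1/49$, and in particular $R\ge r_0$. Using item 5 once more,
$$
RB\ge\frac{B(R+r_0)}2\ge\frac{\kappa L\sigma^2}{2\mu^2\epsilon^2}\ge c\,\frac L\mu\,\frac{DQ}{\epsilon^2}.
$$

**Step 4: Sharpness.** Use Appendix B.3 at accuracy $\epsilon/\Lambda^C$. Let $\Theta=\mathcal U_P=\mathbb C^{\mathcal K}$, viewed as a real vector space, and set
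$$
F_P(\theta)=\frac12\sum_{\nu\in\mathcal K}|\theta_\nu-c_\nu|^2,\qquad G(\theta;Z)=\big(\theta_\nu-h_\nu(Z)\big)_{\nu\in\mathcal K}.
$$
Items 1–3 hold with $L=\mu=1$ and $\sigma^2=4|\mathcal K|$. Extend $\theta$ by zero and take $q_\theta$ from Lemma B.3, which gives item 4 with $\kappa=2$.

For $\theta_0=0$ we have $F_P(\theta_0)\le|\mathcal K|$. Item 5 therefore holds with $B=1$, $r_0=4$ and $R=\lceil C|\mathcal K|/\epsilon^2\rceil=\widetilde O(DQ/\epsilon^2)$. ∎

## Appendix E. Supplementary Lemma

**Lemma E.1 (Uniform control of empirical second moments).** Let $I\subseteq\{1,\dots,N\}$ be an interval and let $\ell=\log_2(4N)$. Let $\xi_i(v)\in[-1,1]$ be measurable functions of $(v,Z_1,\dots,Z_i)$. With probability at least $1-N^{-2}$, every probability density $u\le2N^2$ with respect to $\pi$ satisfies
$$
\sum_{i\in I}\langle u,\xi_i\rangle^2\le C\sum_{i\in I}\mathbb E_{i-1}\langle u,\xi_i\rangle^2+C\ell^3,
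$$
where $C$ is universal.

*Proof.* Let $J=\lceil\ell\rceil$. Fix $\gamma\in\{2^{-1},\dots,2^{-J}\}$, and put $k=\lceil32\gamma^{-2}\log(4N)\rceil$. For $\mathbf v=(v_1,\dots,v_k)$, define
$$
b_i(\mathbf v)=\mathbf 1\Big\{\Big|\frac1k\sum_{j=1}^k\xi_i(v_j)\Big|>\frac\gamma2\Big\},\qquad\Delta(\mathbf v)=\sum_{i\in I}\big(b_i(\mathbf v)-2\,\mathbb E_{i-1}b_i(\mathbf v)\big).
$$
Since $\mathbb E_{i-1}e^{b_i}=1+(e-1)\mathbb E_{i-1}b_i\le e^{2\mathbb E_{i-1}b_i}$, we have $\mathbb Ee^{\Delta(\mathbf v)}\le1$. By Markov's inequality, with probability at least $1-N^{-2}$,
$$
\int e^\Delta\,d\pi^{\otimes k}\le JN^2\quad\text{at all $J$ levels.}
$$
This event does not involve $u$. On it, Jensen's inequality and $u\le2N^2$ give
$$
\int\Delta\,d(u\pi)^{\otimes k}\le k\log(2N^2)+\log(JN^2)\le C\ell^2/\gamma^2.
$$

Write $\zeta_i=\langle u,\xi_i\rangle$. For every value of the data, Hoeffding's inequality under $(u\pi)^{\otimes k}$ shows that the average in $b_i$ is within $\gamma/4$ of $\zeta_i$, except with probability $1/(2N)$. Hence
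$$
\tfrac12\mathbf 1\{|\zeta_i|>\gamma\}\le\int b_i\,d(u\pi)^{\otimes k}\le\mathbf 1\{|\zeta_i|>\gamma/4\}+\frac1{2N}.
$$
Combining the last two displays gives
$$
\sum_{i\in I}\mathbf 1\{|\zeta_i|>\gamma\}\le4\sum_{i\in I}\mathbb E_{i-1}\mathbf 1\{|\zeta_i|>\gamma/4\}+C\ell^2/\gamma^2.
$$
Multiply by $\gamma^2$ and sum over the levels. The lemma follows from $N4^{-J}\le1$ and the inequalities
$$
x^2\le4^{-J}+4\sum_\gamma\gamma^2\mathbf 1\{|x|>\gamma\},\qquad\sum_\gamma\gamma^2\mathbf 1\{|x|>\gamma/4\}\le\frac{64}3x^2,
$$
which hold for $|x|\le1$. ∎
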